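\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\val}{\operatorname{val}}

\title{From Relaxed Budgets to Exact Budgets: The Approximability of
Partially Observable Restless Bandits Is $1-\Theta(1/\sqrt M)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Index methods for partially observable restless bandits are meant to deliver
nearly optimal reward at low computational cost. Liu and Jia~\cite{LiuJia}
approximate the Whittle index of a $K$-state arm by finite lookahead, but an
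accurate index does not by itself guarantee a high reward. We ask how close to
the optimum any efficient policy can come.

We answer this up to a constant factor in the loss. With $M$ activations per
slot, a polynomial-time policy $\pi$ satisfies
\[
V^\pi\ \ge\ \bigl(1-6/\sqrt M\bigr)V^\star
\]
for every number of arms, number of hidden states, discount factor and initial
belief. The arms may all differ, and no indexability, mixing or attractor
condition is used. Conversely, there is an absolute constant $c_0>0$ such that,
for every fixed $M\ge1$, estimating $V^\star$ with relative error $c_0/\sqrt M$
is PSPACE-hard. The policy rounds a time-indexed relaxation through a queue of
random batches. The lower bound encodes a game against nature in the variance of
the number of arms competing for the budget.
\end{abstract}

\section{Introduction}

In a partially observable restless bandit, $N$ independent Markov chains evolve
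whether or not they are watched. In each slot the controller activates at most
$M$ of them, sees their states and collects their rewards. Exact dynamic
programming runs on a product of $N$ belief simplices. The usual remedy is to
relax the budget, solve single-arm problems, and rank the arms by an
index~\cite{Whittle,LiuZhao}.

For $K>2$ hidden states, Liu~\cite{Liu} obtains an approximate Whittle index from
a linearized decision boundary. Liu and Jia~\cite{LiuJia} refine that boundary by
a $t$-step lookahead and study convergence to the exact index. Both papers support
the near-optimality of the resulting policies by experiments. This leaves open
which fraction of the optimal reward an efficient policy can guarantee in their
model.

We show that the answer is governed by the budget alone. Unless
$\mathrm{PSPACE}=\mathrm{BPP}$, the smallest worst-case relative loss achievable
in polynomial time is
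\[
\Theta\bigl(1/\sqrt M\bigr).
\]
Theorem~\ref{thm:upper} gives the upper bound $6/\sqrt M$, which is informative
for $M>36$. It yields asymptotic optimality as $M\to\infty$, however $N$, $K$ and
the discount factor vary with $M$. Theorem~\ref{thm:lower} gives the lower bound
for every fixed $M$. In particular, the problem with one activation per slot is
PSPACE-hard to approximate within some constant factor, even though actions have
no effect on the chains.

The upper bound starts from single-arm policies that respect the budget in
expectation. An arm that misses a planned observation no longer knows when its
policy wants the next one, so it needs an extra activation to catch up. These
extra activations displace other arms. With spare capacity of order $\sqrt M$,
overload has constant probability and may last arbitrarily long. We remove the
excess arms in uniformly random batches of size $\lceil\sqrt M\,\rceil$ and serve
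one batch per slot. A long queue can then be traced back to many disjoint batches
formed in a short interval. Independence across arms makes this exponentially
unlikely, whatever the dependence over time.

For the lower bound, the expected loss in a critically loaded slot is proportional
to the standard deviation of the demand. We build instances in which the choice of
arms to observe changes the variance of the demand without changing its mean.
Concavity of the square root turns these choices into Boolean decisions, each
worth order $\sqrt M$. Finally, a short example shows that neither the $t$-step
indices nor the exact Whittle index share the guarantee of
Theorem~\ref{thm:upper}.

\section{Related Work}

\paragraph{Partially observable restless bandits.}
Liu and Zhao~\cite{LiuZhao} prove indexability and derive the Whittle index for
two hidden states. Guha, Munagala and Shi~\cite{GMS} give a
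$(2+\varepsilon)$-approximation for positively correlated two-state arms under
average reward, and extend their method to monotone bandits and multiple plays.
For more states, \cite{Liu,LiuJia} approximate the index, and
\cite{Krishna,Meshram} give sufficient conditions for threshold structure. Index
policies are known to be suboptimal in general~\cite{GMS,Ortner}.

\paragraph{Fluid relaxations and their rounding.}
The time-indexed relaxation that we use is standard. It yields additive gaps of
order $\sqrt N$ for finite-horizon and discounted
bandits~\cite{BrownSmith,ZhangFrazier,Ghosh}. Sharper rates hold for homogeneous
arms under a uniqueness condition~\cite{Yan}, and heterogeneous arms under average
reward are treated in~\cite{ZhangHongWang,NarasimhaGast}. These results allow
controlled dynamics, but their constants depend on quantities such as the horizon,
the discount factor, the number of states or a mixing rate. Our bound is
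multiplicative and has no such dependence. The idea of following simulated
single-arm policies appears in Hong et al.~\cite{Hong}. Thinning a fractional
solution and then resolving conflicts is the method of contention resolution
schemes~\cite{CVZ}, and the rate $1/\sqrt M$ is familiar from the allocation of
$M$ identical units~\cite{Alaei}. The additional difficulty here is that a
rejection destroys the information needed to generate later requests.

\paragraph{Computational complexity.}
Papadimitriou and Tsitsiklis~\cite{PT} prove that general restless bandits are
PSPACE-hard. Their construction uses different active and passive transitions, so
it does not cover the present model. We start from the inapproximability of
stochastic satisfiability~\cite{CFLS}, which was used in~\cite{PPSW} for online
stochastic matching. We also use the expander replacement of~\cite{PY}. The
importance of Gaussian fluctuations in critically loaded bandits is emphasized
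in~\cite{Yan}.

\section{Model and relaxation}

Slots are numbered $t=0,1,\dots$. Arm $n\in\{1,\dots,N\}$ has a hidden chain
$X_n(t)$ on $\{0,\dots,K-1\}$, with transition matrix $P_n$, reward vector
$B_n\in[0,1]^K$ and initial belief $\omega_n$. The chains are independent and do
not depend on the actions. Activating arm $n$ in slot $t$ reveals $X_n(t)$ and
earns $B_n(X_n(t))$. A passive arm reveals and earns nothing.

A policy is feasible if it activates at most $M\le N$ arms in every slot.
Requiring exactly $M$ changes nothing, since one can add arbitrary arms and ignore
what they show. Write $V^\pi$ for the expected total reward with discount factor
$\beta\in(0,1)$, and $V^\star$ for its supremum over feasible policies. The data
are rational. \emph{Polynomial time} means polynomial in the input length and in
$1/(1-\beta)$. For a randomized policy, this bounds the preprocessing and the
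expected work per slot.

Let $\pi_n$ be a policy for arm $n$ alone, possibly history-dependent, with a
private random seed. Let $Z_n$ consist of that seed and the whole path of $X_n$.
The set $R_n$ of slots in which $\pi_n$ would activate the arm is a function of
$Z_n$. We call its elements \emph{requests}. The family $(\pi_n)$ is
\emph{admissible} if
\begin{equation}\label{eq:adm}
\sum_{n=1}^N\Prb(t\in R_n)\le M\qquad\text{for every }t.
\end{equation}
Its reward in slot $t$ is
$g_t:=\sum_n\E\bigl[B_n(X_n(t))\one\{t\in R_n\}\bigr]$.
Dualizing \eqref{eq:adm} gives one subsidy per slot in place of Whittle's single
subsidy.

\begin{lemma}[Solving the relaxation]\label{lem:lp}
For rational $\varepsilon\in(0,1)$, one can compute in polynomial time an
admissible family that makes no request after a polynomial number of slots and
satisfies $\sum_t\beta^tg_t\ge(1-\varepsilon)V^\star$.
\end{lemma}
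\begin{proof}
The standard argument is recalled in Appendix~\ref{app:lp}.
\end{proof}

An admissible family need not be feasible. The next section converts it into a
feasible policy.

\section{Batch-queue policy}

\paragraph{Recovering missed observations.}
In the \emph{path-revealing model}, activating arm $n$ in slot $t$ reveals all of
$X_n(0),\dots,X_n(t)$. The extra information can be simulated.

\begin{lemma}[Path revelation]\label{lem:bridge}
Every policy for the path-revealing model can be executed in the original model
with the same joint law of activations and rewards. The overhead in slot $t$ is
polynomial in $t$ and the input length.
\end{lemma}
\begin{proof}
Suppose an arm with matrix $P$ was last seen in state $j$ in slot $s$, and is now
seen in state $k$ in slot $t$. Fill in the intermediate states by sampling the
chain conditioned on these endpoints. From state $i$ in slot $u$, this chain moves
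to $i'$ with probability $P(i,i')P^{t-u-1}(i',k)/P^{t-u}(i,k)$. At a first
activation, begin by drawing the initial state $i$ with probability
$\omega(i)P^t(i,k)/(\omega P^t)(k)$. Pass the completed path to the policy.

The samples use only past observations and independent randomness. Given the
controller's record, the observed state therefore has law $P^{t-s}(j,\cdot)$, or
$\omega P^t$ at a first activation. Hence the appended segment has the law of the
chain continued from the recorded path, independently across arms. The same is
true in the path-revealing model, so the two records have the same law by
induction on $t$. Rewards are earned at the endpoints, which are true states.
\end{proof}

We work in the path-revealing model until the end of Section~\ref{sec:upper}.

\paragraph{Deferring the excess.}
Assume $M>36$ and put
\[
d:=\lceil\sqrt M\,\rceil,\qquad \alpha:=1-4d/M .
\]
Then $d<\frac76\sqrt M$ and $\alpha>0$. Algorithm~\ref{alg:queue} maintains a
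first-in, first-out queue of \emph{batches}, each a set of $d$ arms.

\begin{algorithm}[h]
\caption{Batch-queue policy}\label{alg:queue}
\begin{algorithmic}[1]
\Require an admissible family $(\pi_n)$ and a budget $M>36$.
\State Retain each arm independently with probability $\alpha$. Start with an
empty queue.
\For{$t=0,1,\dots$}
  \State $C\gets\{n:\ n\text{ is retained},\ n\text{ is not in the queue},\
  t\in R_n\}$ and $f\gets M$.
  \If{the queue is nonempty}
    \State Remove the oldest batch, schedule its arms, and set $f\gets M-d$.
  \EndIf
  \While{$|C|>f$}
    \State Remove a uniformly random $d$-subset of $C$ and append it to the queue.
  \EndWhile
  \State Activate the scheduled arms and the arms left in $C$.
\EndFor
\end{algorithmic}
\end{algorithm}

At most $M$ arms are activated in each slot. The controller can also determine
$C$. If a retained arm is outside the queue at the start of slot $t$, then each of
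its earlier requests has been matched by an activation in the same or a later
slot. Its revealed path thus contains every observation that $\pi_n$ would have
made, and running $\pi_n$ on that path decides whether $t\in R_n$.

Delays never alter the sets $R_n$. A single activation catches up on all the
requests that an arm missed while waiting.

\section{Uniform near-optimality of the batch-queue policy}\label{sec:upper}

This section bounds the queue and then the lost reward. Fix an arm $n$, and
condition on $Z_n$ and on the event that $n$ is retained. We write $\Prb_n$ and
$\E_n$ for this conditional law. Let $R_i'$ equal $R_i$ if arm $i$ is retained and
$\emptyset$ otherwise. Under $\Prb_n$, the sets $R'_i$ are independent of one
another and of the randomness used to draw batches. By \eqref{eq:adm},
\begin{equation}\label{eq:load}
\sum_i\Prb_n(t\in R'_i)\le\alpha M+1=M-4d+1=:\mu\qquad\text{for every }t.
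\end{equation}

Let $Q_s$ be the number of batches in the queue at the end of slot $s$, with
$Q_s=0$ for $s<0$. For $k\ge1$, let $\mathcal E(s,k)$ be the event that
$Q_s\ge k$ and all these $Q_s$ batches were created in slots $s-k+1,\dots,s$.

\begin{lemma}[Rapid growth is rare]\label{lem:growth}
For all $s$ and all $k\ge1$,
\[
\Prb_n\bigl(\mathcal E(s,k)\bigr)\le\binom{2k-1}{k}e^{-2k}.
\]
\end{lemma}
\begin{proof}
On $\mathcal E(s,k)$, consider the last $k$ batches created by the end of slot
$s$. They are in the queue together, so they are pairwise disjoint. If $k_u$ of
them were created in slot $u$, they are the last $k_u$ batches of that slot. There
are $\binom{2k-1}{k}$ choices of $(k_{s-k+1},\dots,k_s)$. Fix one, and list the
corresponding creation slots as $u_1\le\dots\le u_k$. Fix also pairwise disjoint
$d$-sets $U_1,\dots,U_k$. We bound the probability that, for every $u$, the last
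$k_u$ batches of slot $u$ are the sets $U_j$ with $u_j=u$, in order.

Condition on all the sets $R'_i$ and on the run before slot $u$. This determines
$C$, $f$ and the number $r$ of batches created in slot $u$. These batches form a
uniformly random ordered $r$-tuple of disjoint $d$-subsets of $C$. If $r\ge k_u$,
the last $k_u$ therefore have the same law as the first $k_u$. Every draw is made
from at least $f+1\ge M-d+1$ arms. So the prescription for slot $u$ is met with
probability at most $\binom{M-d+1}{d}^{-k_u}$, and it cannot be met unless all the
prescribed arms request in slot $u$.

Multiply over the slots and average over the sets $R'_i$. Since no arm occurs
twice in $U_1,\dots,U_k$, independence across arms gives the bound
\[
\binom{M-d+1}{d}^{-k}\ \prod_{j=1}^k\ \prod_{i\in U_j}\Prb_n(u_j\in R'_i).
\]
By \eqref{eq:load}, the sum of the inner product over all $d$-sets $U_j$ is at
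most $\mu^d/d!$. The sum over $U_1,\dots,U_k$ is thus at most $\rho^k$, where
\[
\rho:=\frac{\mu^d}{d!\binom{M-d+1}{d}}
\le\Bigl(\frac{M-4d+1}{M-2d+2}\Bigr)^d
\le\Bigl(1-\frac{2d}{M}\Bigr)^d\le e^{-2d^2/M}\le e^{-2}.\qedhere
\]
\end{proof}

A long queue could also have built up slowly. The next proof shows that an old
batch implies an even longer queue in the past.

\begin{lemma}[Queue length]\label{lem:queue}
For every $t$, we have $\E_nQ_t\le\frac12$.
\end{lemma}
\begin{proof}
Suppose that $Q_s\ge k$ but $\mathcal E(s,k)$ fails. Then some batch created by
slot $s-k$ is still waiting at the end of slot $s$. In each of the $k$ slots
$s-k+1,\dots,s$, an older batch was removed. These $k+1$ batches were all in the
queue at the end of slot $s-k$. Thus
\begin{equation}\label{eq:back}
\{Q_s\ge k\}\subseteq\mathcal E(s,k)\cup\{Q_{s-k}\ge k+1\}.
\end{equation}
Fix $j\ge1$ and define the deterministic times $s_j=t$ and $s_{k+1}=s_k-k$ for
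$k\ge j$. The queue is empty at negative times, so iterating \eqref{eq:back} gives
$\{Q_t\ge j\}\subseteq\bigcup_{k\ge j}\mathcal E(s_k,k)$. Sum over $j$ and apply
Lemma~\ref{lem:growth}:
\[
\E_nQ_t\le\sum_{k\ge1}k\binom{2k-1}{k}e^{-2k}
=\frac{e^{-2}}{(1-4e^{-2})^{3/2}}<0.44 .
\]
The identity follows by differentiating
$\sum_k\binom{2k}{k}x^k=(1-4x)^{-1/2}$.
\end{proof}

It remains to translate the queue length into the chance of missing a given
request.

\begin{theorem}[Uniform near-optimality]\label{thm:upper}
\leavevmode
\begin{enumerate}
\item[(a)] For $M>36$ and any admissible family, Algorithm~\ref{alg:queue} earns
in every slot $t$ an expected reward of at least
$\bigl(1-\frac{21}{4\sqrt M}\bigr)g_t$.
\item[(b)] There is a polynomial-time randomized feasible policy $\pi$ such that,
on every instance, $V^\pi\ge(1-6/\sqrt M)V^\star$.
\end{enumerate}
\end{theorem}
\begin{proof}
A retained arm that requests in slot $t$ is activated in that slot unless it is in
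the queue at the end of the slot. Consider a batch about to be drawn in some slot
$u\le t$. Its position in the queue is known before the draw, and hence so is
whether it will still be waiting at the end of slot $t$. Given all the request
sets and all earlier draws, it contains arm $n$ with probability at most
$d/(M-d+1)$. Exactly $Q_t$ draws produce a batch that is still waiting. Therefore
\[
\Prb_n(n\text{ is in the queue at the end of slot }t)
\le\frac{d\,\E_nQ_t}{M-d+1}\le\frac{d}{2(M-d+1)} .
\]
Retention is independent of $Z_n$, and $\alpha\le(M-d+1)/M$. On the event
$\{t\in R_n\}$ we obtain
\[
\Prb(n\text{ is activated in slot }t\mid Z_n)
\ge\alpha-\frac{d}{2M}=1-\frac{9d}{2M}\ge1-\frac{21}{4\sqrt M}.
\]
The variable $B_n(X_n(t))\one\{t\in R_n\}$ is a nonnegative function of $Z_n$.
Multiplying by it, taking expectations and summing over $n$ proves (a).

Part (b) is trivial for $M\le36$. Otherwise, apply (a) to the family from
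Lemma~\ref{lem:lp} with $\varepsilon=1/M$, stop when that family stops, and
execute the policy through Lemma~\ref{lem:bridge}.
\end{proof}

Because (a) holds slot by slot, it also applies to finite horizons and to long-run
averages. Let $\overline G$ be Whittle's average-reward bound. It is the supremum
of $\liminf_TT^{-1}\sum_{t<T}g_t$ over families of single-arm policies with
$\limsup_TT^{-1}\sum_{t<T}\sum_n\Prb(t\in R_n)\le M$.

\begin{corollary}[Whittle's bound]
If $\omega_nP_n=\omega_n$ for all $n$, then some feasible policy has long-run
average reward at least $(1-6/\sqrt M)\overline G$.
\end{corollary}
\begin{proof}
We may assume $M>36$ and $\overline G>0$. Choose a family and a length $T$ over
which the average reward is at least $\overline G-\varepsilon$ and the average
load is at most $M+\varepsilon$. Let each arm wait for a uniform time in
$\{0,\dots,T-1\}$ and then repeat the first $T$ slots of its policy, forgetting
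its observations at each restart. By stationarity, every slot has load at most
$M+\varepsilon$, and every slot $t\ge T$ has reward at least
$\overline G-\varepsilon$. Keeping each arm with probability $M/(M+\varepsilon)$
gives an admissible family. Apply Theorem~\ref{thm:upper}(a) with $\varepsilon$
small.
\end{proof}

\begin{remark}
The relaxation itself has a gap of order $1/\sqrt M$. Take $2M$ arms, each holding
a fixed fair bit that is paid out in slot $2$ only. An admissible family inspects
them in slots $0$ and $1$ and attains $g_2=M$. A feasible policy earns in that
slot at most
$\E\min\{M,\mathrm{Bin}(2M,\frac12)\}=M\bigl(1-\frac12\binom{2M}{M}4^{-M}\bigr)$.
\end{remark}

The remark does not exclude a better policy based on a stronger relaxation. The
next section does.

\section{Hardness of improving the rate}

\paragraph{A game against nature.}
A \emph{sign game} is a sequence of stages. At a \emph{coin stage}, an independent
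fair sign is revealed. At a \emph{choice stage} $v$, the player picks
$x_v\in\{\pm1\}$, knowing the earlier coins. A choice stage may be \emph{tied} to
one earlier coin stage, in which case $x_v$ must equal that coin. Every coin has
at least one tie. The choice stages are the vertices of a multigraph without loops
or isolated vertices, with edge set $E$ and edge signs $\sigma_e\in\{\pm1\}$. The
value is
\[
\val:=\min\ \E\sum_{e=\{u,v\}\in E}\sigma_ex_ux_v ,
\]
where the minimum is over the player's strategies. There are $O(|E|)$ stages.

\begin{lemma}[Hardness of sign games]\label{lem:game}
There are absolute constants $\Gamma\in\mathbb N$ and $\varepsilon_0>0$ such that
it is PSPACE-hard to estimate $\val$ within $\varepsilon_0|E|$ for sign games of
maximum degree at most $\Gamma$.
\end{lemma}
\begin{proof}
Appendix~\ref{app:game} derives this from~\cite{CFLS}.
\end{proof}

\paragraph{The bandit instance.}
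The construction has three absolute constants, fixed in Lemma~\ref{lem:loss}:
integers $D\ge1$ and $M_0\ge2$, and the reciprocal $b$ of a positive integer. Put
\[
\Lambda=2D\Gamma/b^2,\qquad J=2D\Gamma+\Lambda,\qquad S=4J+3,\qquad
q=\begin{cases}M,&M\ge M_0,\\ 1,&M<M_0.\end{cases}
\]

Each stage has a \emph{group} of arms, and pairs of groups meet in \emph{tests}.
Every tie gives $\Lambda$ tests between its two groups. Every edge gives one
series of $D$ tests if $q=1$, and two such series, labelled $\eta=\pm1$, if $q=M$.
A choice group thus takes part in at most $J$ tests.

Every arm of a group holds a sign for each test of that group. A coin group has
$q$ arms, each of which draws one fair sign and uses it in all its tests. A choice
group has $q$ arms of each \emph{type}. All their signs are independent, with the
means below, where $e=\{u,v\}$ and $u<v$. All means lie in $[-\frac12,\frac12]$.

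\begin{center}
\begin{tabular}{lllll}
\toprule
 & type & test of $e$, group $u$ & test of $e$, group $v$ & tie test\\
\midrule
$q=1$ & $x\in\{\pm1\}$ & $x/2$ & $\sigma_ex/2$ & $-x/2$\\
$q=M$ & $(x,s)\in\{\pm1\}^2$ & $\frac s2\one\{x=\eta\}$ &
$\frac s2\one\{x=-\sigma_e\eta\}$ & $-bx/\lceil\sqrt M\,\rceil$\\
\bottomrule
\end{tabular}
\end{center}

There is one slot per stage, in order, followed by two slots per test. Let
$T=O(|E|)$ be the total number of slots. The rewards are as follows.
\begin{itemize}
\item An arm of group $v$ pays $S$ in the slot of stage $v$. In each of its tests,
it pays $S+1$ in the first slot if its sign is $+1$, and in the second slot if its
sign is $-1$. We then call it \emph{high}. Otherwise it pays $0$.
\item There are $q$ \emph{safe} arms, paying $S$ in each of the $T$ slots.
\item There are $M-q$ \emph{heavy} arms, paying $H:=M(S+J+1)$ in each of the $T$
slots.
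\end{itemize}
The hidden state of an arm consists of a clock and, from the slot of its stage
onward, its signs. The signs are drawn on entering that slot. After $T$ slots
every arm enters an absorbing state with reward $0$. Each arm is thus a
time-homogeneous chain with at most $2^JT+1$ states. Rescaling puts the rewards in
$[0,1]$ and does not affect relative errors.

\paragraph{Selection rules.}
A \emph{selection rule} chooses at each stage $v$ a set $A_v$ of $q$ arms of group
$v$, using private randomness and any signs of earlier groups. For a coin group,
$A_v$ is the whole group. The \emph{loss} of the rule is
\[
L:=\E\sum_{\text{tests}}
\bigl|\text{sum of the signs of the $2q$ selected arms in the test}\bigr|.
\]
Put $w_0:=(M-q)H+qS$ and $V_0:=Tw_0+2q\cdot(\text{number of tests})$.

\begin{lemma}[Policies and selections]\label{lem:select}
For every feasible policy there is a selection rule, with loss $L$, such that the
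policy's expected undiscounted reward is at most $V_0-L/2$. Conversely, a
selection rule with loss $L$ that looks only at coin groups yields a feasible
policy earning $V_0-L/2$.
\end{lemma}
\begin{proof}
Let $h_t$ be the number of selected arms that are high in slot $t$. In the two
slots of a test these numbers are $h$ and $2q-h$, and the sum of signs is
$2(h-q)$. Since $\min\{q,h\}+\min\{q,2q-h\}=2q-|h-q|$,
\begin{equation}\label{eq:normal}
\E\sum_{t<T}\bigl(w_0+\min\{q,h_t\}\bigr)=V_0-L/2 .
\end{equation}
For the converse, always activate the heavy arms. Add $A_v$ at stage $v$. In a
test slot, add up to $q$ selected high arms and fill up with safe arms. This earns
\eqref{eq:normal}.

Now take any policy. Call a slot \emph{regular} if all heavy arms are activated.
If the slot of stage $v$ is regular, let $A_v$ consist of the arms of group $v$
activated in it, completed to size $q$ in a fixed way. Otherwise let $A_v$ be a
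fixed set. This is a selection rule. An \emph{extra inspection} is the first
activation, at or after its stage, of an unselected arm of a choice group. Let
$e_t$ be the number of extra inspections in slot $t$. Let $h'_t$ count the arms
that are high in slot $t$ and had an extra inspection earlier. We claim that
\begin{equation}\label{eq:slot}
\E[\text{reward in slot }t]\le\E\bigl[w_0+\min\{q,h_t\}+h'_t-Je_t\bigr].
\end{equation}

In a regular slot at most $q$ non-heavy arms are activated. An extra inspection
there does not occur at the arm's own stage, and the arm's signs are independent
of the history. Its conditional mean reward is therefore at most
$\frac34(S+1)=S-J$. Every other non-heavy activation pays at most $S$, plus $1$ if
the arm is high. At most $\min\{q,h_t\}+h'_t$ of these are high. In a slot that is
not regular, the reward is at most
$(M-q-1)H+M(S+1)\le w_0-MJ\le w_0-Je_t$. This proves \eqref{eq:slot}.

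An arm of a choice group is high in at most $J$ slots, so
$\sum_th'_t\le J\sum_te_t$. Sum \eqref{eq:slot} over $t$ and use
\eqref{eq:normal}.
\end{proof}

A rule may adapt $A_v$ to the signs in a neighboring group. Repeating each edge
test makes this nearly useless. For a series of tests between groups $u<v$, let
$\xi_r$ and $\xi'_r$ be the sums of signs over $A_u$ and $A_v$ in its $r$th test.
Let $F(A,A')$ be the value of $\E|\xi_1+\xi'_1|$ when the selections are fixed in
advance to be $A$ and $A'$.

\begin{lemma}[Repetition]\label{lem:repeat}
For every selection rule and every series,
\[
\Bigl|\frac1D\sum_{r=1}^D\E|\xi_r+\xi'_r|-\E F(A_u,A_v)\Bigr|\le\sqrt{4\pi q/D}.
\]
\end{lemma}
\begin{proof}
Given everything before stage $u$, the $\xi_r$ are i.i.d. Let $\Phi_u$ be their
distribution function, $\bar\xi$ their mean, and $\widehat\Phi_u$ their empirical
distribution function. Given everything before stage $v$, the mean of
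$|\xi_r+\xi'_r|$ is $\chi(\xi_r)$, for a $1$-Lipschitz function $\chi$ determined
by $A_v$. Also $F(A_u,A_v)=\int\chi\,d\Phi_u$. Whatever $A_v$ is, integration by
parts gives
\[
\Bigl|\int\chi\,d\widehat\Phi_u-\int\chi\,d\Phi_u\Bigr|
\le\int|\widehat\Phi_u(x)-\Phi_u(x)|\,dx .
\]
Given everything before stage $u$, the right side has mean at most
$D^{-1/2}\int\sqrt{\Phi_u(1-\Phi_u)}\,dx$. By Hoeffding's inequality the
integrand is at most $e^{-(x-\bar\xi)^2/(4q)}$, whose integral is $\sqrt{4\pi q}$.
\end{proof}

We also need the Wasserstein form of the Berry--Esseen
theorem~\cite[Chapter~3]{CGS}. Let $Y$ be a sum of independent variables $Y_i$
with $\operatorname{Var}Y>0$, and let $\zeta$ be standard normal. For every
$1$-Lipschitz $\chi$,
\begin{equation}\label{eq:BE}
\bigl|\E\chi(Y)-\E\chi\bigl(\E Y+\zeta\sqrt{\operatorname{Var}Y}\bigr)\bigr|
\le\frac{3\sum_i\E|Y_i-\E Y_i|^3}{\operatorname{Var}Y}.
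\end{equation}
If the $Y_i$ are signs, the right side is at most $6$. Put
\[
\gamma_0:=\frac{2\sqrt7-\sqrt6-\sqrt8}{2\sqrt{2\pi}}>0,\qquad
\delta:=\tfrac12\gamma_0\varepsilon_0D\sqrt q\,|E|.
\]

\begin{lemma}[The loss encodes the game]\label{lem:loss}
The constants $D$, $b$, $M_0$ can be chosen so that the following holds. There are
explicit numbers $a$ and $\gamma\ge\gamma_0$, depending only on $M$, $|E|$ and the
number of ties, such that, with $L^\circ:=D\sqrt q\,(a+\gamma\val)$:
\begin{enumerate}
\item[(i)] every selection rule has $L\ge L^\circ-\delta$;
\item[(ii)] some rule that looks only at coin groups has $L\le L^\circ+\delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\nu\le2|E|$ be the number of ties. All implied constants below are absolute
and do not depend on $D$, $b$ or $M$.

\emph{Case $q=1$.} Let $x_v$ be the type of the selected arm, and use the sign of
each coin arm as the coin. For two signs, $|\xi+\xi'|=1+\xi\xi'$. Hence
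$F=1+\sigma_ex_ux_v/4$ for the edge $e$. A tie test with coin $y$ has conditional
mean $1-x_vy/2=\frac12+\one\{x_v\ne y\}$. A violated tie thus costs $\Lambda$,
while repairing it changes $D\sum_eF$ by at most $D\Gamma/2\le\Lambda$. Repairing
all ties gives a strategy for the game, and every strategy gives a rule that looks
only at coin groups. By Lemma~\ref{lem:repeat}, (i) and (ii) hold with
$\gamma=\frac14$ and $a=|E|+\Lambda\nu/(2D)$ once $D$ is large.

\emph{Case $q=M$.} Let $z_v\in[-1,1]$ be the average of the coordinate $x$ over
$A_v$.

\emph{Step 1: edge tests.} For $e=\{u,v\}$ put $w_e=(z_u-\sigma_ez_v)/2$. In
series $\eta$, exactly $M(1+\eta w_e)$ of the $2M$ selected arms have mean
$\pm\frac12$, and the others have mean $0$. For fixed selections, the sum of signs
therefore has variance $M(7-\eta w_e)/4$. Shifting a centered normal variable
increases its mean absolute value. By \eqref{eq:BE}, the two series of $e$
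satisfy
\begin{equation}\label{eq:edge}
F_{+}+F_{-}\ge\sqrt M\,\varphi(w_e)-12,\qquad
\varphi(w):=\frac{\sqrt{7-w}+\sqrt{7+w}}{\sqrt{2\pi}} .
\end{equation}
Call a selection \emph{pure} if its arms share one value of $x$ and their values
of $s$ sum to $0$ or $1$. For pure selections the sum of signs has mean at most
$1$ in absolute value, so \eqref{eq:edge} is an equality up to $O(1)$. The
function $\varphi$ is concave and $1$-Lipschitz on $[-1,1]$. For
$x_u,x_v\in\{\pm1\}$,
\begin{equation}\label{eq:vertex}
\varphi\Bigl(\frac{x_u-\sigma_ex_v}{2}\Bigr)=\varphi_0+\gamma_0\sigma_ex_ux_v,
\qquad\varphi_0:=\frac{\varphi(0)+\varphi(1)}2 .
\end{equation}

\emph{Step 2: tie tests.} Write the sum of the signs in a coin group as
$\sqrt M\,G$. Let its coin be $y=\operatorname{sign}G$, using the sign of the
first arm if $G=0$. This is a fair sign. Put $\psi(g):=\E|g+\zeta|$. In a tie test
for stage $v$, the sum over $A_v$ has mean $-bz_v\sqrt M+O(1)$ and standard
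deviation $\sqrt M+O(1)$. By \eqref{eq:BE}, the conditional mean loss of this
test, given everything before stage $v$, is $\sqrt M\,\psi(G-bz_v)+O(1)$.

The function $\psi$ is even and convex, and $\psi'(g)=\Prb(|\zeta|\le g)$ for
$g\ge0$. Thus $\psi'(b)\ge b/2$ and $|\psi'(g)|\le|g|$. If $|G|\ge2b$, convexity
gives $\psi(G-bz_v)-\psi(G-by)\ge\frac12b^2|z_v-y|$. If $|G|<2b$, the same
difference is at least $-6b^2$. In both cases,
\[
\psi(G-bz_v)\ge\psi(|G|-b)+\tfrac12b^2|z_v-y|-7b^2\one\{|G|<2b\}.
\]
Each value of $\sqrt M\,G$ has probability $O(M^{-1/2})$, so
$\Prb(|G|<2b)=O(b+M^{-1/2})$. Put $\psi_0:=\E\psi(|G|-b)$. Since
$\Lambda b^2=2D\Gamma$, the total loss of the tie, divided by $D\sqrt M$, is at
least
\begin{equation}\label{eq:tie}
\Lambda\psi_0/D+\Gamma\,\E|z_v-y|-O\bigl(b+b^{-2}M^{-1/2}\bigr).
\end{equation}
If $z_v=y$ always, it equals $\Lambda\psi_0/D+O(b^{-2}M^{-1/2})$.

\emph{Step 3: rounding.} Given any rule, replace $z_v$ by its coin $y$ at every
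tied stage, and set $x_v=y$ there. Each replacement raises $\sum_e\varphi(w_e)$ by
at most $\Gamma|z_v-y|$, which is paid for by the middle term of \eqref{eq:tie}.
At every other choice stage, draw $x_v\in\{\pm1\}$ with mean $z_v$, using fresh
randomness. By Jensen's inequality, this does not raise the expectation of
$\sum_e\varphi(w_e)$. Each coin is independent of everything determined before its
stage, so the $x_v$ form a randomized strategy for the sign game. Now
\eqref{eq:edge}--\eqref{eq:tie} and Lemma~\ref{lem:repeat} give
\[
\frac{L}{D\sqrt M}\ \ge\
\underbrace{\varphi_0|E|+\nu\Lambda\psi_0/D}_{=:\,a}+\gamma_0\val
-O\bigl(D^{-1/2}+b+b^{-2}M^{-1/2}\bigr)|E|.
\]
Pure selections that follow an optimal strategy give the reverse inequality, with
an error of the same order. Choose $D$ large and $b$ small, and then $M_0$ large.
This proves (i) and (ii) with $\gamma=\gamma_0$.
\end{proof}

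We can now state the matching lower bound.

\begin{theorem}[Optimality of the rate]\label{thm:lower}
There is an absolute constant $c_0>0$ such that, for every fixed $M\ge1$, it is
PSPACE-hard to estimate $V^\star$ with relative error $c_0/\sqrt M$. This holds
even when $1/(1-\beta)$ is polynomial in the input length. Consequently, unless
$\mathrm{PSPACE}=\mathrm{BPP}$, no polynomial-time randomized policy earns
$\bigl(1-c_0/(2\sqrt M)\bigr)V^\star$ on all instances with budget $M$.
\end{theorem}
\begin{proof}
Build the instance above from a sign game, and let $V$ be its optimal undiscounted
reward. By Lemmas~\ref{lem:select} and~\ref{lem:loss},
\[
|V-(V_0-L^\circ/2)|\le\delta/2 .
\]
An estimate of $V$ within $\delta/4$ determines $L^\circ$ within $3\delta/2$, and
hence $\val$ within $\frac34\varepsilon_0|E|$. The remaining slack allows $a$,
$\gamma$ and $\sqrt q$ to be replaced by rational approximations. By
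Lemma~\ref{lem:game}, computing such an estimate is PSPACE-hard.

Heavy arms occur only when $M<M_0$, so all rewards are bounded by an absolute
constant. Thus $V\le C_1M|E|$. Since $q\ge M/M_0$, we also have
$\delta\ge C_2\sqrt M\,|E|$. Here $C_1,C_2>0$ are absolute. Take a rational
$c_0\le\min\{\frac12,C_2/(8C_1)\}$ and set $\beta=1-c_0/(MT)$. Then
$(1-c_0/M)V\le V^\star\le V$. An estimate of $V^\star$ with relative error
$c_0/\sqrt M$ is within $2c_0V/\sqrt M\le\delta/4$ of $V$. This proves the first
claim.

On these instances every realized total reward is $O(V^\star)$. Polynomially many
simulations of a policy therefore estimate its value with relative error
$c_0/(2\sqrt M)$, with high probability. This gives the second claim.
\end{proof}

\begin{remark}
Theorem~\ref{thm:lower} also holds, with a smaller $c_0$, for strictly positive
transition matrices. Mix each $P_n$ with the uniform matrix, giving the latter
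weight $\theta$. A coupling shows that $V^\star$ changes by at most
$MN\theta/(1-\beta)^2$.
\end{remark}

\section{Comparison with the \texorpdfstring{$t$}{t}-step index policies}

We recall the index of~\cite{LiuJia}, writing $h$ for the lookahead depth. Let
$r_{h,m}(x)$ be the active-minus-passive gap at belief $x$ in the $h$-slot
single-arm problem with subsidy $m\in[0,1]$. Given $\omega$, find $m_h$ with
$r_{h,m_h}(\omega)=0$, and fix the policy that activates at $x$ when
$r_{h,m_h}(x)>0$. The index $\widehat W_h(\omega)$ is the subsidy at which the two
actions at $\omega$, each followed by this policy, have equal value. The example
below is an uncontrolled analogue of the failures exhibited in~\cite{Ghosh}.

\begin{proposition}
For all $M\ge1$, $K\ge4$ and $\beta\in(0,1)$, there is an instance with indexable
arms on which the Whittle index policy, and the $\widehat W_h$ policy for every
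$h$, earn at most $4V^\star/(K-2)$.
\end{proposition}
\begin{proof}
First, every arm with deterministic transitions is indexable on the whole simplex.
Let $b_k$ be its reward in slot $k$. One activation reveals all future rewards.
The infinite-horizon gap is therefore the infimum, over the first activation time
$j\in\{1,2,\dots,\infty\}$ after a passive start, of
\[
\E\Bigl[b_0-m+\sum_{0<k<j}\beta^k(b_k-m)_++\beta^j(m-b_j)_+\Bigr],
\]
with the last term absent for $j=\infty$. Each such function decreases in $m$ at
rate at least $1-\beta$. So does the gap, which thus has a unique zero.

Put $\tau=K-2$ and $p=1/\tau$. Take $M\tau$ countdown arms, which move from state
$k$ to $\max\{k-1,0\}$ and pay $1$ in state $1$ only. Each starts in state
$\tau+1$ with probability $p$ and in state $0$ otherwise. Add $M$ arms with
constant reward $\varepsilon=p\beta^\tau(1-\beta)$. All their indices equal
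$\varepsilon$.

Consider an unobserved countdown arm $j\ge1$ slots before slot $\tau$. Relative to
permanent passivity, activating now is worth $-m+p\beta^j(1-m)$, and activating
only in slot $\tau$ is worth $\beta^j(p-m)$. The difference is
\begin{equation}\label{eq:wait}
-m\bigl(1-(1-p)\beta^j\bigr).
\end{equation}
So the exact gap is negative for $m>0$, and so is $r_{h,m}$ for $h>j$. For
$h\le j$ we have $r_{h,m}=-m$. At $m=0$, every gap equals the immediate expected
reward. Hence the Whittle index and $m_h$ are $0$, and the threshold policy
activates exactly when the immediate expected reward is positive. Its indifference
equation sets \eqref{eq:wait} to zero, so $\widehat W_h=0$.

Thus none of these policies observes a countdown arm before slot $\tau$, and each
earns at most $M\varepsilon/(1-\beta)+Mp\beta^\tau=2Mp\beta^\tau$. A feasible
policy can instead observe all countdown arms in slots $0,\dots,\tau-1$. Splitting
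them into $M$ sets of size $\tau$ shows that it earns at least
$M\beta^\tau(1-(1-p)^\tau)\ge M\beta^\tau/2$.
\end{proof}

\section{Conclusion}

For restless bandits whose hidden chains are revealed by activation, the relative
loss of efficient planning is $\Theta(1/\sqrt M)$, unless
$\mathrm{PSPACE}=\mathrm{BPP}$. A linear program and a queue of random batches
achieve this rate uniformly in all other parameters, and improving it by more than
a constant factor is PSPACE-hard. Deeper lookahead in the Whittle index does not
achieve it. We have not determined the leading constant. Our hard instances also
use a number of hidden states that grows with the input, so the lower bound makes
no claim about fixed $K$.

\begin{thebibliography}{99}\small

\bibitem{Alaei} S. Alaei. Bayesian combinatorial auctions: Expanding single buyer
mechanisms to many buyers. \emph{SIAM J. Comput.} 43(2), 2014.

\bibitem{BrownSmith} D. B. Brown and J. E. Smith. Index policies and performance
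bounds for dynamic selection problems. \emph{Management Science} 66(7), 2020.

\bibitem{CVZ} C. Chekuri, J. Vondr\'ak and R. Zenklusen. Submodular function
maximization via the multilinear relaxation and contention resolution schemes.
\emph{SIAM J. Comput.} 43(6), 2014.

\bibitem{CGS} L. H. Y. Chen, L. Goldstein and Q.-M. Shao. \emph{Normal
Approximation by Stein's Method}. Springer, 2011.

\bibitem{CFLS} A. Condon, J. Feigenbaum, C. Lund and P. Shor. Random debaters and
the hardness of approximating stochastic functions. \emph{SIAM J. Comput.} 26(2),
1997.

\bibitem{Ghosh} A. Ghosh, D. Nagaraj, M. Jain and M. Tambe. Indexability is not
enough for Whittle: Improved, near-optimal algorithms for restless bandits.
\emph{AAMAS}, 2023. arXiv:2211.00112.

\bibitem{GMS} S. Guha, K. Munagala and P. Shi. Approximation algorithms for
restless bandit problems. \emph{J. ACM} 58(1), 2010. arXiv:0711.3861.

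\bibitem{Hong} Y. Hong, Q. Xie, Y. Chen and W. Wang. Restless bandits with average
reward: Breaking the uniform global attractor assumption. \emph{NeurIPS}, 2023.

\bibitem{Krishna} A. Krishna, R. Meshram and K. R. Kaza. Optimal threshold type
policies for partially observable restless bandits. arXiv:2609.13886, 2026.

\bibitem{Liu} K. Liu. Relaxed indexability and index policy for partially
observable restless bandits. \emph{Management Science}, 2025. arXiv:2107.11939.

\bibitem{LiuJia} K. Liu and Q. Jia. From relaxed indexability to exact
indexability: A $t$-step approach for partially observable restless bandits.
arXiv:2608.24167, 2026.

\bibitem{LiuZhao} K. Liu and Q. Zhao. Indexability of restless bandit problems and
optimality of Whittle index for dynamic multichannel access. \emph{IEEE Trans.
Inform. Theory} 56(11), 2010.

\bibitem{Meshram} R. Meshram, A. Krishna and K. R. Kaza. Whittle index policy for
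three state collapsing bandits. arXiv:2610.36733, 2026.

\bibitem{NarasimhaGast} D. Narasimha and N. Gast. Model predictive control is
almost optimal for heterogeneous restless multi-armed bandits. arXiv:2511.08097,
2025.

\bibitem{Ortner} R. Ortner, D. Ryabko, P. Auer and R. Munos. Regret bounds for
restless Markov bandits. \emph{Theoret. Comput. Sci.} 558, 2014.

\bibitem{PPSW} C. Papadimitriou, T. Pollner, A. Saberi and D. Wajc. Online
stochastic max-weight bipartite matching: Beyond prophet inequalities. \emph{EC},
2021.

\bibitem{PT} C. H. Papadimitriou and J. N. Tsitsiklis. The complexity of optimal
queuing network control. \emph{Math. Oper. Res.} 24(2), 1999.

\bibitem{PY} C. H. Papadimitriou and M. Yannakakis. Optimization, approximation,
and complexity classes. \emph{J. Comput. System Sci.} 43(3), 1991.

\bibitem{Whittle} P. Whittle. Restless bandits: Activity allocation in a changing
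world. \emph{J. Appl. Probab.} 25A, 1988.

\bibitem{Yan} C. Yan, W. Wang and L. Ying. Achieving $\tilde O(1/N)$ optimality
gap in restless bandits through Gaussian approximation. arXiv:2410.15003.

\bibitem{ZhangFrazier} X. Zhang and P. I. Frazier. Near-optimality for
infinite-horizon restless bandits with many arms. arXiv:2203.15853, 2022.

\bibitem{ZhangHongWang} X. Zhang, Y. Hong and W. Wang. Projection-based Lyapunov
method for fully heterogeneous weakly-coupled MDPs. arXiv:2502.06072, 2025.

\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:lp}}\label{app:lp}

\textbf{Step 1: Truncation.}
Let $v_0:=\max_{n,\,t<K}\beta^t\omega_nP_n^tB_n^\top$, so that $v_0\le V^\star$.
Every reachable state is reachable within $K-1$ steps. Hence $v_0=0$ implies
$V^\star=0$, and there is nothing to prove. Otherwise $\log(1/v_0)$ is polynomial
in the input length, and some polynomial $T$ satisfies
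$M\beta^T/(1-\beta)\le\varepsilon v_0$. Ignoring the slots $t\ge T$ loses at most
$\varepsilon V^\star$.

\medskip\noindent\textbf{Step 2: The linear program.}
At the start of slot $t$, the information about an arm is $\emptyset$ if it has
never been observed, and $(s,k)$ if it was last seen in state $k$ in slot $s<t$.
Let $I_t$ be the set of these values. The corresponding beliefs are
$\omega_n(t,\emptyset)=\omega_nP_n^t$ and
$\omega_n(t,(s,k))=P_n^{t-s}(k,\cdot)$. Over variables $y_n(t,i,u)\ge0$, with
$t<T$, $i\in I_t$ and $u\in\{0,1\}$, maximize
$\sum_{n,t,i}\beta^ty_n(t,i,1)\,\omega_n(t,i)B_n^\top$ subject to
\begin{gather*}
\sum_uy_n(0,\emptyset,u)=1,\qquad \sum_{n,i}y_n(t,i,1)\le M,\\
\sum_uy_n(t+1,i,u)=y_n(t,i,0)\quad(i\in I_t),\\
\sum_uy_n(t+1,(t,k),u)=\sum_{i\in I_t}y_n(t,i,1)\,\omega_n(t,i)(k),
\end{gather*}
where the last two constraints are imposed for $t<T-1$. The program has polynomial
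size.

\medskip\noindent\textbf{Step 3: Policies and feasible points.}
Under any feasible policy, the law of $X_n(t)$ given the entire history is
$\omega_n(t,i)$, because the chains are independent and uncontrolled. The
probabilities of the pairs $(i,u)$ therefore form a feasible point, whose
objective is the policy's truncated reward. So the optimum is at least
$(1-\varepsilon)V^\star$. Given an optimal $y$, let $\pi_n$ activate in $(t,i)$
with probability $y_n(t,i,1)/\sum_uy_n(t,i,u)$, taking $0/0=0$. By induction on
$t$, this policy reproduces $y_n$. The family is admissible and attains the
optimum. \qed

\section{Proof of Lemma~\ref{lem:game}}\label{app:game}

An instance of MAX SSAT is a 3CNF formula whose variables are set in order,
alternately by a player and by fair coins. Its value is the largest expected
number of satisfied clauses. Condon, Feigenbaum, Lund and Shor~\cite{CFLS} prove
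that approximating this value within some constant ratio less than $1$ is
PSPACE-hard. With $\ell$ clauses, the value lies in $[\ell/2,\ell]$. So, for some
constant $\varepsilon_1>0$, it is PSPACE-hard to estimate the smallest expected
number of violated clauses within $\varepsilon_1\ell$.

\medskip\noindent\textbf{Step 1: A quadratic objective.}
Repeat literals so that each clause has three, and let $s$ be its number of false
literals. Then
\[
\one\{s=3\}=\min_{w\in\{0,1\}}\tfrac12(s-w)(s-w-1).
\]
Give the player one such variable $w$ per clause, chosen at the end. In $\pm1$
variables, eight times the objective is a constant plus $O(\ell)$ terms of the
form $\pm x_u$ or $\pm x_ux_v$ with $u\ne v$. Add a new variable $x_*$, chosen
first by the player, and replace each linear term $x_u$ by $x_*x_u$. The value is
unchanged, because negating all variables preserves the new objective and the law
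of the coins.

\medskip\noindent\textbf{Step 2: Ties.}
Replace each occurrence of a coin in a term by its own choice stage, placed just
after the coin and tied to it. Delete unused variables. This is a sign game in
which the tied stages have degree $1$.

\medskip\noindent\textbf{Step 3: Bounded degree.}
As in~\cite{PY}, we use the standard fact that, for every $k$, one can construct
in polynomial time a multigraph on $k$ vertices, of absolutely bounded degree, in
which every set $U$ with $|U|\le k/2$ has at least $|U|$ outgoing edges. Replace
each untied choice stage of degree $k$ by $k$ consecutive copies, each carrying
one original edge. Join the copies by such a multigraph, with all edge signs
$-1$.

Suppose a strategy gives the copies different values, and let $U$ be the minority.
Switching $U$ to the majority lowers the cost of the new edges by at least $2|U|$
and raises the other costs by at most $2|U|$. The switch is legal because no coin
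is revealed between the copies. So the value changes by exactly minus the number
of new edges.

The resulting game has bounded degree and $|E|=O(\ell)$. Its value is a known
constant plus eight times the smallest expected number of violated clauses. The
lemma follows for a sufficiently small $\varepsilon_0$. \qed

\end{document}
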